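# A Short Proof that Distinguishing Markov Random Fields Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure that learns a Markov random field with hidden nodes should at least be able to tell two candidate models apart. Bogdanov, Mossel and Vadhan proved that, unless NP = RP, neither of the following can be done in randomized polynomial time, even for binary models of degree 3:

- Decide whether two models generate distributions at statistical distance at most 1/3 or at least 2/3.
- Decide which of two models, at statistical distance at least 1/3, is the source of a stream of independent samples.

Their proof builds a model that samples the satisfying assignments of a circuit, and then invokes a theorem of Even, Selman and Yacobi on promise problems. We show that neither step is needed. Adding one vertex to an instance of Independent Set gives both results at full strength, each by a one-query reduction. A variant shows that the second problem stays hard for models samplable by small circuits, again assuming only NP ≠ RP.

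## 1 Introduction

We revisit the complexity of distinguishing two Markov random fields of bounded degree when only some of their nodes are observed.

When all nodes are observed, the graph of a non-degenerate bounded-degree model can be learned efficiently [1]. Bogdanov, Mossel and Vadhan [2] showed that for general models with hidden nodes it is hard even to choose between two given candidates. They first turn an arbitrary circuit into a degree 3 model that produces a nearly uniform satisfying assignment. This is informative only for satisfiable circuits, so they need a problem that is hard even when satisfiability is promised. They obtain one from Even, Selman and Yacobi [3].

Later work treats more restrictive families of models, with heavier tools. Bezáková *et al.* [4] prove that identity testing is hard for the antiferromagnetic Ising model, using random bipartite gadgets and bounds on their expansion. Blanca *et al.* [5] handle other models through approximate counting. Bhattacharyya *et al.* [6] derive the hardness of approximating the distance between Ising models from that of approximating partition functions. Feng, Liu and Yang [7] simplify this technique and apply it to additive approximation beyond the uniqueness threshold. A recent preprint [8] shows that a promise problem about one spin of a bounded-degree Ising model is complete for Promise-PostBPP.

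Our aim is a short, elementary proof of the original theorems. Its only starting point is the NP-hardness of Independent Set in unrestricted graphs.

### 1.1 Definitions and Main Results

We use the terminology of [2]. A *model* $M$ over an alphabet $\Sigma$ is a graph on $N$ vertices with a weight function $w_e:\Sigma^2\to\mathbb{R}^{\ge 0}$ on each edge. Its *degree* is the maximum degree of the graph. The *weight* of an assignment $a\in\Sigma^N$ is $\prod_{e=(u,v)} w_e(a_u,a_v)$, and $Z_M$ is the total weight of all assignments. If $Z_M\neq0$, dividing the weights by $Z_M$ gives the *Markov random field* $\mu_M$. We write $\mu_{M|V}$ for its marginal on a set $V$ of revealed vertices. The *statistical distance* is $\mathrm{sd}(\mu,\nu)=\max_A|\mu(A)-\nu(A)|$.

In the problems below, $\mu_b$ stands for $\mu_{M_b|V}$.

**Problem $d$DIST**

INPUT: Models $M_0,M_1$ of degree $d$ on the same $N$ vertices, and a set $V$ of vertices.

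PROMISE: $Z_{M_0},Z_{M_1}\ne0$.

YES INSTANCES: $\mathrm{sd}(\mu_0,\mu_1)\le1/3$.

NO INSTANCES: $\mathrm{sd}(\mu_0,\mu_1)\ge2/3$.

**Problem $d$SAMP**

INPUT: As for $d$DIST.

PROMISE: $Z_{M_0},Z_{M_1}\ne0$ and $\mathrm{sd}(\mu_0,\mu_1)\ge1/3$.

PROBLEM: For each $b\in\{0,1\}$, output $b$ with probability greater than $2/3$ when given an oracle for independent samples from $\mu_b$.

The following are the main results of [2].

**Theorem 1.** *Let $\Sigma=\{0,1\}$. A deterministic polynomial-time algorithm for* 3DIST *implies* NP = P*, and a randomized one implies* NP = RP.

**Theorem 2.** *Let $\Sigma=\{0,1\}$. A randomized polynomial-time algorithm for* 3SAMP *implies* NP = RP.

To ask whether a graph has an independent set of size $k$, we add a vertex adjacent to all the others and make it worth slightly less than $k$ ordinary vertices. A distribution that strongly favors valuable independent sets almost never selects the new vertex if the answer is yes, and almost always selects it if the answer is no. A single node therefore displays the answer, on every instance and with no promise. An algorithm for either problem lets us read that node.

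## 2 Deciding Independent Set with a Markov Random Field

Throughout, $G$ is a graph on $\{1,\dots,n\}$ with $n\ge2$, and $1\le k\le n$. Put $\beta=1$ if $G$ has an independent set of size $k$, and $\beta=0$ otherwise.

**Lemma 1.** *From $(G,k)$ one can construct in polynomial time a model $M$ of degree 3 over $\{0,1\}$, with $Z_M\ne0$, and a vertex $t$ of degree 1 such that*

$$\Pr_{X\sim\mu_M}[X_t=1-\beta]\ \ge\ 1-2^{-n}.$$

The construction combines two known devices. The first is a default solution that wins exactly when there is no witness. Bezáková *et al.* [4] plant a cut for this purpose, and similar reweighting shows that $\mathrm{NP}\subseteq\mathrm{BPP}_{\mathrm{path}}$ [9]. The second is the replacement of a vertex by a path of copies. We take it, with its two weight functions, from [2], where it is a low-degree form of the blow-up of [10]. What we observe is that together they make both circuit sampling and the theorem of [3] unnecessary.

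*Proof.* Let $H$ be $G$ together with a new vertex $0$ adjacent to all of $1,\dots,n$. Set

$$\ell_0=(3k-1)n,\qquad \ell_1=\dots=\ell_n=3n.$$

The model has two kinds of edges.

- For each vertex $v$ of $H$, take a path $(v,0),(v,1),\dots,(v,\ell_v)$. Each of its $\ell_v$ edges gives weight 1 to the values $00$, weight 2 to $11$, and weight 0 to unequal values.
- For each edge $\{u,v\}$ of $H$, join $(u,v)$ to $(v,u)$. This edge gives weight 0 to $11$ and weight 1 to all other values.

Each vertex meets at most two edges of the first kind and at most one of the second. The vertex $t=(0,0)$ has degree 1.

An assignment has nonzero weight exactly when it is constant on each path and the paths with value 1 form an independent set $I$ of $H$. Its weight is then

$$2^{\ell(I)},\qquad\text{where }\ \ell(I)=\sum_{v\in I}\ell_v. \tag{1}$$

In particular $Z_M\neq0$. The independent sets of $H$ are $\{0\}$, for which $X_t=1$, and the independent sets of $G$, for which $X_t=0$. Hence

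$$\frac{\Pr[X_t=0]}{\Pr[X_t=1]}=\sum_{I\text{ independent in }G}2^{\,3n(|I|-k)+n}.$$

If $\beta=1$, one term equals $2^n$, so $\Pr[X_t=1]\le2^{-n}$. If $\beta=0$, each of the at most $2^n$ terms is at most $2^{-2n}$, so $\Pr[X_t=0]\le2^{-n}$. □

## 3 Hardness of 3DIST and 3SAMP

We use two textbook facts. First, computing $\beta$ is NP-hard [11]. (Given a CNF formula with $k$ clauses, take a vertex for each occurrence of a literal, and join two occurrences if they share a clause or contradict each other.) Second, NP ⊆ BPP implies NP = RP [12]. (Reduce the error, search for a satisfying assignment one variable at a time, and accept only after checking it.) So it suffices to compute $\beta$ using the assumed algorithm. Let $M$ and $t$ be as in Lemma 1.

*Proof (of Theorem 1).* Let $M'$ have the same graph as $M$, with the weight function $(1-x)(1-y)$ on every edge. Then $\mu_{M'}$ is concentrated on the all-zero assignment, so

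$$\mathrm{sd}(\mu_{M|\{t\}},\mu_{M'|\{t\}})=\Pr_{X\sim\mu_M}[X_t=1].$$

This is at most $1/4$ if $\beta=1$ and at least $3/4$ if $\beta=0$. Thus $(G,k)\mapsto(M,M',\{t\})$ is a deterministic many-one reduction to 3DIST. □

As in [2], we prove the second theorem by feeding the algorithm a constant in place of samples.

*Proof (of Theorem 2).* For $b\in\{0,1\}$, form $M_b$ by attaching a new vertex $z$ to $t$. The new edge has weight 1 if $a_z=a_t\oplus b$, and weight 0 otherwise. This preserves the degree, $Z_M$, and the distribution of the old vertices. Reveal $V=\{z\}$. By Lemma 1,

$$\mu_\beta(1)\ge1-2^{-n}\qquad\text{and}\qquad\mu_{1-\beta}(1)\le2^{-n}.$$

So $\mathrm{sd}(\mu_0,\mu_1)\ge1/2$, and the promise holds.

Let $D$ solve 3SAMP, taking at most $T=\mathrm{poly}(n)$ steps on these instances. Run $D(M_0,M_1,V)$ for at most $T$ steps, answering every request for a sample with 1. A sequence of $T$ true samples from $\mu_\beta$ consists entirely of 1s except with probability at most $T2^{-n}$. Our run therefore outputs $\beta$ with probability at least $2/3-T2^{-n}$, which exceeds $3/5$ for large $n$. Hence NP ⊆ BPP, and so NP = RP. □

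This completes the proof of the main results. Like the reductions of [2], ours use only the weights $0,1,2$ and reveal a single vertex. In addition, the reduction for Theorem 1 is many-one. The problem of [3] lies in the promise version of NP ∩ coNP, so no reduction from an NP-complete language to it can be many-one unless NP = coNP.

## 4 On samplable models

Nothing above depends on this section. Since models of natural processes ought to be easy to sample, the following restriction of $d$SAMP is also studied in [2].

**Problem EFFSAMP**

INPUT: As for $d$SAMP, together with a number $s$ in unary.

PROMISE: That of $d$SAMP. Moreover, each of $\mu_{M_0},\mu_{M_1}$ is within statistical distance $2^{-N}$ of a distribution sampled by some circuit of size at most $s$.

PROBLEM: As for $d$SAMP.

It is shown in [2] that an efficient algorithm for EFFSAMP implies CZK = BPP, where CZK is the class of problems with computational zero-knowledge proofs. Our construction gives more.

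**Theorem 3.** *A randomized polynomial-time algorithm for* EFFSAMP *implies* NP = RP*, even for $d=3$ and $\Sigma=\{0,1\}$.*

This implies the earlier result. Indeed, if CZK ≠ BPP then auxiliary-input one-way functions exist [13], whereas NP = RP allows every such function to be inverted.

A point mass is sampled by a small circuit, however hard the point is to find. It therefore suffices to concentrate each model on one assignment. We do this with the isolation argument of Mulmuley, Vazirani and Vazirani [14], which we include.

*Proof.* Let $R=20n$ and $L=nR$. Build $M_0,M_1,V$ as before, with two changes. First, set $\ell_0=kL$ and choose $\ell_1,\dots,\ell_n$ independently and uniformly from $\{L+1,\dots,L+R\}$. Second, replace the weight 2 on the path edges by $\lambda=4^N$, where $N=O(n^3)$ is the number of vertices of each $M_b$. The number $\lambda$ has polynomially many bits. In each model, the assignments of nonzero weight still correspond to the independent sets $I$ of $H$, and the weight (1) becomes $\lambda^{\ell(I)}$.

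Call an independent set of $H$ *heaviest* if it maximizes $\ell(I)$. A set of $k$ vertices of $G$ has $\ell(I)>kL$, and a smaller one has $\ell(I)\le(k-1)(L+R)<kL$. So $\{0\}$ is heaviest if and only if $\beta=0$.

We claim that the heaviest set is unique with probability at least $19/20$. Fix $v\ge1$ and all lengths other than $\ell_v$. The maximum of $\ell(I)$ over independent sets containing $v$ is $\ell_v$ plus a constant, and the maximum over those avoiding $v$ is a constant. The two maxima therefore tie with probability at most $1/R$. Two distinct heaviest sets are both nonempty, so they differ at some $v\ge1$ and produce a tie there. By the union bound, this has probability at most $n/R=1/20$.

Suppose the heaviest set is unique. In each $M_b$, its assignment outweighs each of the fewer than $2^N$ others by a factor of at least $\lambda$. So $\mu_{M_b}$ is within $2^N/\lambda=2^{-N}$ of a point mass, which a circuit of size $s=O(N)$ samples. That assignment gives $t$ the value $1-\beta$, and $N\ge n$, so the estimate of Lemma 1 still holds. Thus the promise of EFFSAMP is met, and the proof of Theorem 2 applies. Overall we output $\beta$ with probability at least $\frac{19}{20}\left(\frac23-o(1)\right)$, which exceeds $3/5$ for large $n$. Hence NP = RP. □

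The proof uses the fact that EFFSAMP, as defined in [2], promises only that the sampling circuits exist. It makes no claim about the variant in which they are part of the input.
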